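\documentclass[a4paper,12pt]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.3cm]{geometry}
\usepackage[ruled,vlined]{algorithm2e}

\newtheorem{theo}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{prop}{Proposition}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\Hh}{\mathcal{H}}

\title[Short rational functions for MOILP in variable dimension]
{Short rational generating functions for multiobjective integer
programs in variable dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Multiple objective optimization, integer programming,
generating functions, Graver bases, block structure}
\subjclass[2020]{90C29, 90C10, 05A15}

\begin{document}

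\begin{abstract}
Blanco and Puerto showed that the nondominated solutions of a
multiobjective integer linear program can be encoded by a short
rational function, in polynomial time, if the number of variables is
fixed. This paper extends their theorem to programs with arbitrarily
many variables, constraints and objectives. We fix only the number of
\emph{global} variables, whose coefficients are unrestricted. The
other columns must form a matrix with bounded entries and bounded
dual treedepth, along whose Graver basis the objectives do not
conflict. This covers two-stage stochastic programs with one objective
per scenario and, after a reformulation, $N$-fold and $4$-block
programs with one arbitrary objective and a fixed number of bounded
ones. For these problems we encode the efficient set and a complete
set of nondominated solutions in polynomial time, and we list all the
nondominated solutions with polynomial delay. None of the hypotheses
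can be dropped unless $\mathrm{P}=\mathrm{NP}$.
\end{abstract}

\maketitle

\section*{Introduction}

A finite set $S\subset\Z^n$ is determined by its generating function
$f(S;z)=\sum_{\alpha\in S}z^\alpha$. This polynomial has one term for
each point, but it may have a much shorter expression as a sum of
rational functions. For instance, the integer points of the square
$[0,U]^2$ are described by the single fraction
$(1-z_1^{U+1})(1-z_2^{U+1})/\big((1-z_1)(1-z_2)\big)$. Barvinok
\cite{barvinok94} proved that, in fixed dimension, a short expression
for the integer points of any rational polytope can be found in
polynomial time. Barvinok and Woods \cite{bw03} extended this to
projections of such sets and to their Boolean combinations.

These tools suit multiobjective integer linear programs (MOILP),
where the answer is itself a large set of integer points. A feasible
solution is nondominated if no other one is at least as good in every
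objective and better in some objective. Its vector of objective values
is then called efficient. De Loera, Hemmecke and K\"oppe \cite{dhk09}
encoded both sets in polynomial time when the number $n$ of variables
and the number $k$ of objectives are fixed. Blanco and Puerto
\cite[Theorem 3.1]{bp07} encoded the nondominated solutions fixing
only $n$, and also gave a polynomial delay algorithm to list them.
Later, Nguyen and Pak extended the projection theorem to unbounded
polyhedra \cite{np-unbounded}, and showed that one quadratic objective
already makes optimization over the efficient set NP-hard
\cite{np-short}. All these results concern a fixed number of variables.

The goal of this paper is to let $n$ grow as well. Some structure is
needed, since otherwise even feasibility is NP-hard. We divide the
variables into a fixed number of \emph{global} ones, with no condition
on their coefficients, and any number of \emph{local} ones. The
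constraint matrix of the local variables has bounded entries and a
nested block structure of bounded depth, and the objectives do not
conflict once the global variables have been chosen. Under these
assumptions we encode, in polynomial time, the efficient set and a
complete set of nondominated solutions (Theorem \ref{theo:main}). If
there are no ties among the local variables, this is the entire set of
nondominated solutions. If there are ties, counting the entire set is
\#P-hard, but we can still list it with polynomial delay. The theorem
of \cite{bp07} is the case in which the local variables are the slacks
of the constraints.

With a single objective, these block structures are well studied.
Polynomial algorithms are known for $N$-fold programs \cite{dhow08},
for their nested versions \cite{ehk18,kpw20} and for $4$-block programs
\cite{hkw14}. Two-stage programs with large coefficients on the global
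variables are treated in \cite{cklpp24,er25}. For a fixed number of
objectives, the method of \cite{dhorw09} finds the vertices of the
convex hull of the objective vectors of an $N$-fold program, but the
efficient set can be exponentially larger than that set of vertices.
We know of no earlier algorithm that encodes or counts the efficient
set for these classes.

Our proof has two ingredients. One is a division of the space of
global variables into polynomially many pieces, on each of which an
optimal choice of the local variables is an affine function. This is
not enough, because dominance involves a projection, and counting the
projection of the integer points in a union of simplices is \#P-hard
already in $\R^3$ \cite[Corollary 1.9]{np-alt}. The other ingredient
shows that the pieces fit together into a \emph{bounded} number of
convex sets, one for each residue class of the global variables.

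Several ideas come from earlier work. Convexity on residue classes was
established for matrices of bounded size by Cslovjecsek et al.\
\cite{cklpp24} and by Eisenbrand and Rothvoss \cite{er25}. The last
step in the proof of Lemma \ref{lemma:pieces} is a proximity argument
in the manner of \cite{cehrw21}. Piecewise linear concave payoffs were
combined with generating functions by K\"oppe, Ryan and Queyranne
\cite{krq11}. We also recall, without having been able to consult
them, recent preprints by Lassota and Ligthart, by Ligthart, and by
Kouteck\'y, Lassota and Ligthart, which apply affine decompositions
and convexity on residue classes to single-objective $4$-block
programs. We therefore claim no priority for the single-objective
statements of Section \ref{sec:local}, which we prove in full in the
form that we need. Our contribution is the encoding theorem and its
consequences.

Section \ref{sec:tools} collects the facts on rational functions and
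Graver bases that are used later. Section \ref{sec:problem} defines
the class of problems, and Section \ref{sec:local} studies how the
local variables depend on the global ones. The encoding theorem is
proved in Section \ref{sec:main}, and the polynomial delay algorithm
is given in Section \ref{sec:delay}. Section \ref{sec:limits} contains
an example and shows that each hypothesis is needed.

\section{Short rational functions and Graver bases}
\label{sec:tools}

To \emph{encode} a finite set $S\subset\Z^q$ means to write its
generating function as
\begin{equation}\label{eq:srf}
f(S;z)=\sum_{i\in I}\gamma_i\,
\frac{z^{u_i}}{(1-z^{v_{i1}})\cdots(1-z^{v_{is_i}})},
\qquad s_i\le s,
\end{equation}
with $\gamma_i\in\Q$, $u_i,v_{ij}\in\Z^q$ and $v_{ij}\neq0$. The bound
$s$ on the number of binomials may depend only on the parameters that
have been fixed, and $q$ need not be one of them. All numbers are
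written in binary.

\begin{theo}[Theorem 1.7 in \cite{bw03}]\label{theo:proj}
Fix $q$. Given a rational polytope $Q\subset\R^q$, the set $Q\cap\Z^q$
and its projection onto any subset of the coordinates can be encoded
in polynomial time.
\end{theo}

\begin{theo}[Corollary 3.7 and Theorem 2.6 in \cite{bw03}]
\label{theo:ops}
Fix $s$ and $t$. For finite sets given in the form \eqref{eq:srf}, the
following can be done in polynomial time.
\begin{enumerate}
\item[(a)] Encode any set obtained from $t$ given sets by unions,
intersections and differences.
\item[(b)] Given $S\subset\Z^q$ and an affine map $\psi:\Z^q\to\Z^{q'}$,
where $q'$ is part of the input, write $\sum_{\xi\in S}z^{\psi(\xi)}$
in the form \eqref{eq:srf}. For $\psi=0$ this computes $|S|$.
\end{enumerate}
\end{theo}

\begin{theo}[\cite{chkm92,hartmann89}]\label{theo:hull}
Fix $q$. Given a rational polytope $Q\subset\R^q$, the vertices of the
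convex hull of $Q\cap\Z^q$ can be listed in polynomial time.
\end{theo}

We also use two standard facts about fixed dimension. A finite family
of rational affine functions has polynomially many sign vectors, which
can be listed in polynomial time. An inequality description of a
polyhedron given by points and rays can be found in polynomial time.

For $h,v\in\Z^N$ write $h\sqsubseteq v$ if $h_jv_j\ge0$ and
$|h_j|\le|v_j|$ for all $j$. The \emph{Graver basis} $\G(W)$ of an
integer matrix $W$ is the set of $\sqsubseteq$-minimal nonzero integer
vectors in its kernel \cite{graver75}. If $W$ has no rows, it consists
of the unit vectors and their negatives. Every integer vector $v$ in
the kernel has a \emph{conformal decomposition} $v=\sum_\nu h_\nu$,
with $h_\nu\in\G(W)$ and $h_\nu\sqsubseteq v$, repetitions being
allowed. If $w$ and $w+v$ lie in a box, then so does $w+v'$ for the
sum $v'$ of any subfamily of the $h_\nu$. This gives the usual
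\emph{optimality test}: if $F$ is the set of integer solutions of
$Ww=\beta$ in a box, a point $w\in F$ maximizes a linear form $e$ over
$F$ if and only if $eh\le0$ for all $h\in\G(W)$ with $w+h\in F$.

The matrix $W$ has \emph{dual treedepth} at most $d$ if its rows are
the nodes of a rooted forest of height at most $d$ such that, whenever
two rows have nonzero entries in a common column, one is an ancestor
of the other. Roots have depth $1$, and the height is the largest
depth. The property passes to submatrices. For example, a block
diagonal matrix with at most $d_1$ rows per block, together with $d_2$
further rows linking all the blocks, has dual treedepth at most
$d_1+d_2$.

The next two lemmas are known (see \cite{ehk18,kpw20}). We include
their short proofs.

\begin{lemma}\label{lemma:zerosum}
Suppose that $t$ integers and their sum all lie in $[-D,D]$, and that
no nonempty subfamily has sum zero. Then $t\le2D$.
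\end{lemma}

\begin{proof}
Add the integers one at a time. While terms of both signs remain, take
a negative one if the current sum is nonnegative, and a positive one
otherwise. After that, the partial sums move monotonically to the
total. So the $t+1$ partial sums, including the empty one, lie in
$[-D,D]$. By hypothesis they are distinct.
\end{proof}

\begin{lemma}\label{lemma:graver}
Let $\Delta\ge1$, $g_0=1$ and $g_d=(2\Delta g_{d-1}+1)g_{d-1}$. If $W$
has entries in $[-\Delta,\Delta]$ and dual treedepth at most $d$, then
$\|h\|_1\le g_d$ for all $h\in\G(W)$.
\end{lemma}

\begin{proof}
We use induction on $d$, the case $d=0$ being clear. Different trees
use disjoint sets of columns. By minimality, $h$ is a signed unit
vector on a zero column or is supported on the columns of one tree.
Thus we may assume that there is one tree. Let $a$ be its root and
$W'$ the matrix of the other rows, and decompose $h=\sum h_\nu$
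conformally over $\G(W')$. The numbers $ah_\nu$ have absolute value at
most $\Delta g_{d-1}$ and sum zero. By minimality, no proper nonempty
subfamily has sum zero. Lemma \ref{lemma:zerosum}, applied to all of
them but one, shows that there are at most $2\Delta g_{d-1}+1$ terms.
\end{proof}

For fixed integers $d,\Delta\ge1$ we will use the constants
\begin{equation}\label{eq:constants}
g=g_d,\qquad D=\Delta g,\qquad \tau=(2D+1)^d,\qquad
\mu=\tau\,D!,\qquad M=\mu^d .
\end{equation}
Note that $|ah|\le D$ whenever $a$ is a row of $W$ and $\|h\|_1\le g$.

\section{Multiobjective problems with few global variables}
\label{sec:problem}

We consider the problem
\begin{equation}\label{eq:moilp}
\begin{aligned}
\max\quad & Cx+Ew=(c_1x+e_1w,\ \ldots,\ c_kx+e_kw)\\
\text{s.t.}\quad & Tx+Ww=b,\\
& x\in\B\cap\Z^p,\qquad l\le w\le u,\quad w\in\Z^N .
\end{aligned}
\end{equation}
All data are integers, there are $m$ equations, and $\B\subset\R^p$ is
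a bounded box. The variables $x$ are \emph{global}, the variables $w$
are \emph{local}, and $n=p+N$. Any MOILP over a polytope takes this
form after adding slacks and computing bounds by linear programming.
We may assume $p\ge1$, adding a variable fixed at zero if necessary.

A feasible solution \emph{dominates} another one if its objective
vector is different and componentwise at least as large. As in
\cite{bp07}, $X_E\subset\Z^n$ is the set of nondominated solutions and
$Y_E\subset\Z^k$ is the set of their objective vectors, the
\emph{efficient set}. A subset of $X_E$ is \emph{complete} if it
attains every efficient vector, and \emph{minimal complete} if it
attains each one exactly once. We write $S_E\subset\Z^p$ for the set
of global parts $x$ of the points of $X_E$.

We say that Problem \eqref{eq:moilp} has \emph{type} $(p,d,\Delta)$ if
it has $p$ global variables and
\begin{enumerate}
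\item[(H1)] $W$ has entries in $[-\Delta,\Delta]$ and dual treedepth
at most $d$;
\item[(H2)] every $h\in\G(W)$ satisfies $Eh\ge0$ or $Eh\le0$.
\end{enumerate}
There is no bound on $N$, $m$ or $k$, nor on the entries of
$T,b,C,E,l,u$ and $\B$. We take the forest in (H1) as part of the
input. For fixed $d$ it can also be found in polynomial time, by
trying every root in each connected component, recursively.

\begin{remark}[Fixed dimension]\label{rem:fixed}
The problem $\max\{Cx: Ax\le b,\ x\in\Z^n_+\}$ of \cite{bp07} is
obtained with $T=A$, $W=I$ and $E=0$. It has type $(n,1,1)$, and
$\G(W)$ is empty.
\end{remark}

\begin{remark}[Two-stage stochastic programs]\label{rem:twostage}
Let $W$ be block diagonal, with one block for each scenario $s$. Assume
that each block has at most $d$ rows and entries in
$[-\Delta,\Delta]$. Let scenario $s$ have variables $w_s$ and an
arbitrary profit vector $q_s$, and let the objectives be
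$c_ix+\sum_s\alpha_{is}\,q_sw_s$ with $\alpha_{is}\ge0$. Each element
of $\G(W)$ is supported on one block, so (H2) holds. One may thus take
one objective per scenario, or the expected profits under any number
of probability distributions.
\end{remark}

Objectives that do conflict on the local variables are treated in
Corollary \ref{cor:nfold}.

For $x\in\B\cap\Z^p$ let
\[
F(x)=\{w\in\Z^N: Ww=b-Tx,\ l\le w\le u\},
\]
and call $x$ \emph{feasible} if $F(x)\ne\emptyset$. Put
$c_0=\sum_{i=1}^kc_i$ and $e_0=\sum_{i=1}^ke_i$. For feasible $x$ define
\[
\varphi_i(x)=c_ix+\max\{e_iw: w\in F(x)\},\qquad i=0,1,\ldots,k .
\]

\begin{lemma}\label{lemma:reduce}
Assume \textup{(H2)}. A point that maximizes $e_0$ over $F(x)$
maximizes every $e_i$ over $F(x)$. A feasible solution $(x,w)$ is
nondominated if and only if $w$ maximizes $e_0$ over $F(x)$ and no
feasible $x'$ satisfies
\begin{equation}\label{eq:dom}
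\varphi_i(x')\ge\varphi_i(x)\quad(i=1,\ldots,k),\qquad
\varphi_0(x')\ge\varphi_0(x)+1 .
\end{equation}
\end{lemma}

\begin{proof}
Let $w^*$ maximize $e_0$ over $F(x)$, let $w\in F(x)$, and decompose
$w-w^*=\sum h_\nu$ conformally. Each $w^*+h_\nu$ is in $F(x)$, so the
entries of $Eh_\nu$ have sum $e_0h_\nu\le0$. By (H2), $Eh_\nu\le0$.
Hence $Ew\le Ew^*$. This proves the first claim, and it gives
$\varphi_0=\varphi_1+\cdots+\varphi_k$.

If $w$ does not maximize $e_0$, then $(x,w^*)$ dominates $(x,w)$. If
it does, the objective vector of $(x,w)$ is
$(\varphi_1(x),\ldots,\varphi_k(x))$. By the first claim, some solution
with global part $x'$ dominates it if and only if
$\varphi_i(x')\ge\varphi_i(x)$ for all $i\ge1$, with one strict
inequality. Since the values are integers, this is \eqref{eq:dom}.
\end{proof}

\section{The local problem as a function of the global variables}
\label{sec:local}

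In this section we assume only (H1). The functions $\varphi_i$ are in
general not concave, as $\lfloor x/2\rfloor$ shows. We first prove
that they are concave on each residue class modulo the constant $M$ of
\eqref{eq:constants}. The reason is that congruent right-hand sides
can be made equal, one row at a time, by exchanges between solutions.

\begin{lemma}\label{lemma:balance}
Let $\beta\in\Z^m$, and let $w^1,\ldots,w^t$ be integer points of the
box $[l,u]$ with
\[
Ww^i\equiv\beta\pmod M\quad(i=1,\ldots,t),\qquad
\frac1t\sum_{i=1}^tWw^i=\beta .
\]
Then there are $t$ integer points of $[l,u]$, with the same sum as the
$w^i$, that all satisfy $Ww=\beta$.
\end{lemma}

\begin{proof}
Write $a_\rho$ for row $\rho$ of $W$. We process the rows in order of
nonincreasing depth. We modify the points while keeping the following
properties, which hold at the start.
\begin{enumerate}
\item[(i)] The points are integer, lie in $[l,u]$ and have the
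original sum.
\item[(ii)] $a_\rho w^i=\beta_\rho$ for all $i$ and every processed
row $\rho$.
\item[(iii)] $a_\rho w^i\equiv\beta_\rho\pmod{\mu^{j}}$ for all $i$ and
every row $\rho$, where $j$ is the depth of $\rho$.
\end{enumerate}
Let $\rho$ be the next row and $j$ its depth. Its descendants have
been processed and its ancestors have not. Let $J$ be the set of
columns in which $\rho$ or one of its descendants has a nonzero entry.
These rows vanish outside $J$. By the definition of the forest, the
only other rows that can be nonzero on $J$ are the ancestors of $\rho$.

Suppose that the numbers $a_\rho w^i$ are not all equal to
$\beta_\rho$. Their average is $\beta_\rho$, so by (iii) two of the
points, $w$ and $w'$, satisfy
\[
a_\rho w\le\beta_\rho-\mu^j,\qquad a_\rho w'\ge\beta_\rho+\mu^j .
\]
Let $\delta$ agree with $w'-w$ on $J$ and be zero elsewhere. Then
$a_\rho\delta\ge2\mu^j$. By (ii), $\delta$ is in the kernel of the
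submatrix formed by the proper descendants of $\rho$. Decompose
$\delta$ conformally over the Graver basis of that submatrix, and keep
only the terms $h$ with $a_\rho h>0$. They are supported on $J$, have
$\|h\|_1\le g$, and contribute at least $2\mu^j$ to row $\rho$.

Classify these terms by the vector of their products with $a_\rho$ and
with the ancestors of $\rho$. This vector lies in $[-D,D]^j$, so there
are at most $\tau$ classes. Put $L=\mu^{j-1}D!$, so that
$\tau L=\mu^j$. In a class with $a_\rho h=\alpha$, form as many
disjoint bundles of $L/\alpha$ terms as possible. Since
$1\le\alpha\le D$, the number $L/\alpha$ is an integer multiple of
$\mu^{j-1}$. Hence each bundle contributes exactly $L$ to row $\rho$,
and a multiple of $\mu^{j-1}$ to each ancestor. The terms left over
contribute less than $L$ per class to row $\rho$, so less than $\mu^j$
in all. The bundles therefore contribute more than $\mu^j$, and there
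are at least $\tau$ of them.

Let $v$ be the sum of the terms in $\tau$ bundles. Then
$v\sqsubseteq w'-w$ and $a_\rho v=\mu^j$. The product of $v$ with each
ancestor of $\rho$ is a multiple of $\mu^{j-1}$, and its product with
every remaining row is zero. Replace $w,w'$ by $w+v,\ w'-v$. This
preserves (i)--(iii), because the ancestors have depth at most $j-1$,
and it lowers $\sum_i|a_\rho w^i-\beta_\rho|$ by $2\mu^j$. After
finitely many such steps, row $\rho$ satisfies (ii). When all rows
have been processed, the lemma follows.
\end{proof}

\begin{cor}\label{cor:concave}
Let $x^1,\ldots,x^t$ be feasible, and let $x=\sum_\nu\lambda_\nu x^\nu$
be an integer point, where the $\lambda_\nu$ are nonnegative rationals
with sum $1$. If $x^\nu\equiv x\pmod M$ for all $\nu$, then $x$ is
feasible and
\[
\varphi_i(x)\ge\sum_\nu\lambda_\nu\varphi_i(x^\nu),\qquad
i=0,\ldots,k .
\]
\end{cor}

\begin{proof}
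Clearly $x\in\B$. By repeating points we may assume $\lambda_\nu=1/t$.
Fix $i$, and let $w^\nu$ maximize $e_i$ over $F(x^\nu)$. Since $T$ is
an integer matrix, Lemma \ref{lemma:balance} applies with
$\beta=b-Tx$. It gives $t$ points of $F(x)$ with the same sum as the
$w^\nu$. At one of them $e_i$ is at least $\frac1t\sum_\nu e_iw^\nu$.
\end{proof}

The exchanges above serve only to prove the corollary, and the
algorithm never performs them. We now compute the optimal local
variables explicitly. A \emph{piece} is a triple $(r,R,\omega)$, where
$r\in\{0,\ldots,M-1\}^p$, $R\subset\R^p$ is a rational polytope, and
$\omega:\R^p\to\R^N$ is an affine map with integer coefficients. It
\emph{covers} the points $x=r+M\xi$ with $\xi\in R\cap\Z^p$.

\begin{lemma}\label{lemma:pieces}
Fix $p$, $d$ and $\Delta$. Given $e\in\Z^N$, one can compute in
polynomial time a family of pieces that covers every feasible $x$
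exactly once and covers no other point, and such that $\omega(\xi)$
maximizes $e$ over $F(r+M\xi)$ for each piece $(r,R,\omega)$ and each
$\xi\in R\cap\Z^p$.
\end{lemma}

\begin{proof}
A \emph{subproblem} consists of some rows and columns of $W$, the
corresponding entries of $b-Tx$, $l$ and $u$, and an integer cost
vector. We use the same letters for its data, and we keep the
constants \eqref{eq:constants} throughout. A \emph{candidate list} for
a subproblem is a finite set of rational affine maps $\chi$ of $x$ with
this property: whenever the subproblem is feasible at
$x\in\B\cap\Z^p$, one of the points $\chi(x)$ is an optimal solution.
The list has \emph{level} $j$ if all the maps $(D!)^j\chi$ have integer
coefficients.

\smallskip
\emph{Step 1: from lists to pieces.} Take a candidate list of level at
most $d$. For each of the $M^p$ residues $r$, substitute $x=r+M\xi$.
As $(D!)^d$ divides $M$, each candidate has an integer linear part in
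$\xi$. So it is integer at all $\xi\in\Z^p$ or at none, and in the
second case we discard it for this $r$. Consider the following integer
affine functions of $\xi$: those defining $x\in\B$; the coordinates of
$\chi-l$, $u-\chi$ and $Tx+W\chi-b$ for each candidate $\chi$; and
$e(\chi-\chi')$ for each pair of candidates. Their signs determine
which candidates are feasible and which of those are best.

List the sign vectors, and keep those for which $x\in\B$ and some
candidate is feasible. For each one, replace the conditions $>0$ and
$<0$ by $\ge1$ and $\le-1$. This gives a polytope $R$ without changing
the integer points. Let $\omega$ be a best feasible candidate, written
as a function of $\xi$. These pieces have the required properties.

It remains to prove, by induction on $j\le d$, that a candidate list
of level $j$ can be computed in polynomial time for every subproblem
whose forest has height at most $j$. If $j=0$ there are no rows, and
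one constant map, with each variable at its better bound, suffices.
Let $j\ge1$.

\smallskip
\emph{Step 2: reduction to one tree.} The subproblem splits into
independent parts, one for each tree and one for the zero columns.
Suppose that each part has a list of level $j$. Apply Step 1 to all
these lists at once, using the sign vectors of the union of their
families of affine functions. There are polynomially many sign
vectors, because $p$ is fixed. For each residue and sign vector at
which every part has a feasible candidate, concatenate best feasible
candidates of the parts. This gives a list of level $j$.

So assume that there is one tree. Write the equation of its root as
$aw=\beta(x)$, and let $W'$ be the matrix of the other rows. Its forest
has height at most $j-1$. Deleting the root equation gives the
\emph{relaxed} subproblem. If $a=0$, a list for the relaxed subproblem
will do, so let $a\ne0$. Let $\Hh$ be the set of nonzero integer
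vectors with $\|h\|_1\le g$. It has at most $(2N+1)^g$ elements and
contains $\G(W)$ and $\G(W')$.

\smallskip
\emph{Step 3: the list for one tree.} Put $K=2Dg+1$ and
$\hat e=K^Ne+(1,K,\ldots,K^{N-1})$. A nonzero integer vector $v$ with
$\|v\|_\infty<K$ has $0<|\sum_\nu v_\nu K^{\nu-1}|<K^N$. Hence
$\hat ev\neq0$, and $\hat ev>0$ if $ev>0$. By the optimality test, a
solution that is optimal for $\hat e$ is optimal for $e$. Replacing
$e$ by $\hat e$, we may assume that
\begin{equation}\label{eq:generic}
ev\ne0\quad\text{for all }v\in\Z^N\text{ with }0<\|v\|_\infty\le2Dg .
\end{equation}

Let $\pi_1<\cdots<\pi_q$ be the distinct values of $-eh/ah$ for
$h\in\Hh$ with $ah\neq0$. Here $q\ge1$, since $a\ne0$. Put
$\sigma_0=\pi_1-1$, $\sigma_q=\pi_q+1$ and
$\sigma_i=(\pi_i+\pi_{i+1})/2$ for $0<i<q$. By induction, compute a
list $\mathcal L_i$ of level $j-1$ for the relaxed subproblem with
cost $e+\sigma_ia$, scaled to be integer. Our list consists of all the
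maps
\begin{equation}\label{eq:candidates}
x\longmapsto\chi(x)+v+\frac{\beta(x)-a\chi(x)-av}{ah}\,h,
\end{equation}
where $\chi\in\mathcal L_0\cup\cdots\cup\mathcal L_q$, $v\in\Z^N$ has
$\|v\|_1\le2Dg$, and $h\in\Hh$ has $ah\neq0$. Since $ah$ divides $D!$,
it has level $j$. We have made polynomially many calls at height
$j-1$, on data of polynomial size, and there are polynomially many
pairs $(v,h)$. As the height is at most the constant $d$, the total
time is polynomial.

\smallskip
\emph{Step 4: the list contains an optimum.} Fix $x$ at which the
subproblem is feasible, write $\beta=\beta(x)$, and let $F'$ be the
feasible set of the relaxed subproblem. We will use the following
observation. If two points maximize the same linear form over $F'$,
the form vanishes on every term of a conformal decomposition of their
difference over $\G(W')$. Indeed, its values on the terms are
nonpositive and have sum zero.

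By \eqref{eq:generic} and the choice of $\sigma_i$, the form
$e+\sigma_ia$ vanishes on no element of $\Hh$. So it has a unique
maximizer $w^i$ over $F'$, and $w^i=\chi(x)$ for some
$\chi\in\mathcal L_i$. Set $\pi_0=-\infty$ and $\pi_{q+1}=+\infty$. For
$h\in\Hh$, the sign of $(e+\sigma a)h$ is constant on
$\pi_i<\sigma<\pi_{i+1}$. By the optimality test, $w^i$ maximizes
$e+\sigma a$ for all these $\sigma$, and by continuity also at the
finite endpoints. Letting $\sigma$ tend to $-\infty$ and to $+\infty$
shows that $w^0$ minimizes $a$ over $F'$ and that $w^q$ maximizes it.
Thus $aw^0\le\beta\le aw^q$, and some $i\ge1$ satisfies
\[
aw^{i-1}\le\beta\le aw^i .
\]

Both $w^{i-1}$ and $w^i$ maximize $e+\pi_ia$. So each term $h$ of a
conformal decomposition of $w^i-w^{i-1}$ has $eh=-\pi_i\,ah$, and
$ah\neq0$ by \eqref{eq:generic}. If $h$ and $h'$ are two terms, then
$e$ vanishes on $(ah')h-(ah)h'$, whose entries have absolute value at
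most $2Dg$. By \eqref{eq:generic} this vector is zero. Hence $h$ and
$h'$ are parallel elements of $\G(W')$ in the same orthant, and so
$h=h'$. Therefore $w^i=w^{i-1}+\kappa h$ for an integer $\kappa\ge0$
and some $h\in\Hh$ with $ah\ne0$; if $\kappa=0$, any such $h$ will do.
All the points $w^{i-1}+\theta h$ with $\theta\in\{0,\ldots,\kappa\}$
lie in $F'$ and maximize $e+\pi_ia$. Since $|ah|\le D$, one of them,
$w'$, satisfies $|aw'-\beta|\le D$.

Among the optimal solutions of the subproblem with the root equation,
let $w^*$ be closest to $w'$ in the $\ell_1$-norm. Decompose
$v=w^*-w'=\sum h_\nu$ conformally over $\G(W')$. Suppose that the sum
$v'$ of a nonempty subfamily has $av'=0$. Since $w'+v'\in F'$, we get
$ev'=(e+\pi_ia)v'\le0$. Then $w^*-v'$ is feasible, is at least as good
as $w^*$ and is closer to $w'$, a contradiction. So Lemma
\ref{lemma:zerosum} applies to the numbers $ah_\nu$, whose sum is
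$\beta-aw'$. There are at most $2D$ terms, and $\|v\|_1\le2Dg$.

We have shown that $w^*=\chi(x)+v+\theta h$ with
$\chi\in\mathcal L_{i-1}$. The equation $aw^*=\beta$ forces $\theta$
to be the quotient in \eqref{eq:candidates}. Thus $w^*$ is the value
at $x$ of a map in our list.
\end{proof}

\section{A short rational function expression of the nondominated
solutions in variable dimension}
\label{sec:main}

We can now prove the main result. The two points in the dominance
condition \eqref{eq:dom} are treated differently. The point $x$ ranges
over one piece, where the objectives are affine. Its competitor $x'$
ranges over a whole residue class, where they are concave.

\begin{theo}\label{theo:main}
Fix $p$, $d$ and $\Delta$. Consider a problem \eqref{eq:moilp} of type
$(p,d,\Delta)$, with any number of variables, constraints and
objectives. The following sets can be encoded in polynomial time as
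short sums of rational functions:
\begin{enumerate}
\item[(a)] the set $S_E$ of global parts of nondominated solutions;
\item[(b)] a complete set $X^*\subseteq X_E$ that contains exactly one
solution $(x,w)$ for each $x\in S_E$;
\item[(c)] a minimal complete set, and the efficient set $Y_E$.
\end{enumerate}
In particular, these sets can be counted in polynomial time. If
$Eh\ne0$ for all $h\in\G(W)$, then $X^*$ is the entire set $X_E$.
\end{theo}

\begin{proof}
Apply Lemma \ref{lemma:pieces} with $e=e_0$. For a piece
$\Pi=(r,R,\omega)$ define the integer affine functions
\[
\psi_{\Pi,i}(\xi)=c_i(r+M\xi)+e_i\,\omega(\xi),\qquad i=0,\ldots,k .
\]
By Lemma \ref{lemma:reduce}, $\psi_{\Pi,i}(\xi)=\varphi_i(r+M\xi)$ for
all $\xi\in R\cap\Z^p$. Using Theorem \ref{theo:hull}, compute the set
$V_\Pi$ of vertices of the convex hull of $R\cap\Z^p$.

We first merge the pieces that have the same residue. For
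$r\in\{0,\ldots,M-1\}^p$ and $i=0,\ldots,k$, let
\[
K_{r,i}=\operatorname{conv}\big\{(\xi,\psi_{\Pi,i}(\xi)):
\Pi\text{ has residue }r,\ \xi\in V_\Pi\big\}
+\{(0,t):t\le0\}\ \subset\R^{p+1}.
\]
This set may be empty. It is generated by polynomially many points and
one ray in fixed dimension, so we can compute an inequality
description in polynomial time. We claim that, for $\xi\in\Z^p$ and
$t\in\Z$,
\begin{equation}\label{eq:hypo}
(\xi,t)\in K_{r,i}\iff
r+M\xi\text{ is feasible and }t\le\varphi_i(r+M\xi).
\end{equation}
If $r+M\xi$ is feasible, it is covered by a piece $\Pi$ with residue
$r$. Then $\xi$ is a convex combination of points of $V_\Pi$. Since
$\psi_{\Pi,i}$ is affine, $(\xi,t)\in K_{r,i}$ for every
$t\le\psi_{\Pi,i}(\xi)$. Conversely, let $(\xi,t)\in K_{r,i}$. Then
there are feasible points $r+M\xi^\nu$ and convex weights $\lambda_\nu$
with
\[
\xi=\sum_\nu\lambda_\nu\xi^\nu,\qquad
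t\le\sum_\nu\lambda_\nu\varphi_i(r+M\xi^\nu).
\]
The weights solve a rational linear system, so they can be taken
rational. Corollary \ref{cor:concave} now gives the right-hand side of
\eqref{eq:hypo}.

Next we remove the dominated points. For a piece $\Pi=(r,R,\omega)$
and a residue $r'$, let $Q_{\Pi,r'}$ be the set of
$(\xi,\xi')\in\R^{2p}$ such that
\begin{gather}
\xi\in R,\qquad
\big(\xi',\psi_{\Pi,i}(\xi)\big)\in K_{r',i}\quad(i=1,\ldots,k),
\label{eq:weak}\\
\big(\xi',\psi_{\Pi,0}(\xi)+1\big)\in K_{r',0}.\label{eq:strict}
\end{gather}
This is a rational polytope in fixed dimension with a description of
polynomial size. By \eqref{eq:hypo}, its integer points are the pairs
for which $x=r+M\xi$ is covered by $\Pi$, $x'=r'+M\xi'$ is feasible,
and \eqref{eq:dom} holds. Let $\operatorname{pr}$ be the projection
onto $\xi$, and put
\[
Z_\Pi=(R\cap\Z^p)\setminus
\bigcup_{r'}\operatorname{pr}\big(Q_{\Pi,r'}\cap\Z^{2p}\big).
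\]
By Lemma \ref{lemma:reduce}, $r+MZ_\Pi$ is the part of $S_E$ covered
by $\Pi$, and $(r+M\xi,\omega(\xi))$ is nondominated for every
$\xi\in Z_\Pi$. The union has $M^p$ members, a constant number. So
Theorems \ref{theo:proj} and \ref{theo:ops}(a) encode $Z_\Pi$ in
polynomial time.

Let $X^*$ be the set of all these solutions. The pieces cover disjoint
sets, so
\[
f(S_E;z)=\sum_\Pi\sum_{\xi\in Z_\Pi}z^{\,r+M\xi},\qquad
f(X^*;z)=\sum_\Pi\sum_{\xi\in Z_\Pi}z^{(r+M\xi,\ \omega(\xi))}.
\]
Each inner sum is computed by Theorem \ref{theo:ops}(b), and there are
polynomially many pieces. Nondominated solutions with the same global
part have the same objective vector, so $X^*$ is complete. This proves
(a) and (b).

For (c) we keep, for each efficient vector, the lexicographically
smallest $x$ that attains it. With $x=r+M\xi$ and $x'=r'+M\xi'$, let
$Q_{\Pi,r',j}$, for $j=1,\ldots,p$, be the polytope defined by
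\eqref{eq:weak} and
\[
x'_1=x_1,\ \ldots,\ x'_{j-1}=x_{j-1},\qquad x'_j\le x_j-1 .
\]
If $\xi\in Z_\Pi$ and an integer $\xi'$ satisfies \eqref{eq:weak},
then $\varphi_i(x')=\varphi_i(x)$ for all $i$, because $x\in S_E$.
Hence removing the $pM^p$ sets
$\operatorname{pr}(Q_{\Pi,r',j}\cap\Z^{2p})$ from $Z_\Pi$ leaves
exactly the points that we want to keep. The resulting set $Z'_\Pi$ is
encoded as before. Using $Z'_\Pi$ in the formula for $f(X^*;z)$ gives
a minimal complete set, and
\[
f(Y_E;z)=\sum_\Pi\sum_{\xi\in Z'_\Pi}
z_1^{\psi_{\Pi,1}(\xi)}\cdots z_k^{\psi_{\Pi,k}(\xi)} .
\]

Finally, suppose that $Eh\ne0$ for all $h\in\G(W)$. By (H2), also
$e_0h\neq0$ for all such $h$. The difference of two maximizers of
$e_0$ over $F(x)$ decomposes conformally into terms with $e_0h=0$, so
the maximizer is unique. By Lemma \ref{lemma:reduce}, $X^*=X_E$.
\end{proof}

By Remark \ref{rem:fixed}, Theorem 3.1 of \cite{bp07} is the case
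$W=I$, $E=0$. The next result allows the objectives to conflict on the
local variables, provided that they do so through a fixed number of
linear forms with bounded coefficients.

\begin{cor}\label{cor:nfold}
Fix $p$, $d$, $\Delta$ and $t$. Suppose that Problem \eqref{eq:moilp}
satisfies \textup{(H1)} and that $E$ is given as
\[
E=\Gamma B+\alpha\,e,
\]
where $B\in\Z^{t\times N}$ has entries in $[-\Delta,\Delta]$, while the
matrix $\Gamma\in\Z^{k\times t}$, the column $\alpha\in\Z_+^k$ and the
row $e\in\Z^N$ are arbitrary. Then $Y_E$ and a minimal complete set
can be encoded in polynomial time.
\end{cor}

\begin{proof}
Introduce $t$ new global variables $\tilde x$, with the equations
$\tilde x-Bw=0$ and the bounds implied by $l\le w\le u$. Place the new
rows in a chain above all the roots of the forest. The objectives
become $Cx+\Gamma\tilde x+\alpha\,ew$, and each vector $\alpha\,eh$ is
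nonnegative or nonpositive. So the new problem has type
$(p+t,d+t,\Delta)$. Its solutions correspond bijectively to the
original ones, with the same objective vectors. Apply Theorem
\ref{theo:main}(c), and delete the coordinates $\tilde x$ by Theorem
\ref{theo:ops}(b).
\end{proof}

This covers $N$-fold and $4$-block programs with one arbitrary
objective, a fixed number of objectives with bounded local
coefficients, and any number of objectives in the global variables. An
example is the transportation problem with a fixed number of
suppliers, any number of customers, arbitrary shipping costs, and a
fixed number of further criteria with bounded coefficients.

\begin{remark}[Projections]
Let $L$ be any integer matrix with $p$ columns, and take the
objectives $(Lx,-Lx)$ with $E=0$. Then every feasible solution is
nondominated, and Theorem \ref{theo:main}(c) encodes the image of the
feasible set under $(x,w)\mapsto Lx$. Thus the projection theorem of
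\cite{bw03} also extends to variable dimension under (H1).
\end{remark}

\section{A polynomial delay algorithm for the entire set of
nondominated solutions}
\label{sec:delay}

When there are ties, $X^*$ is a proper subset of $X_E$. We now show
that the entire set can still be listed with \emph{polynomial delay}.
This means that the time before the first output, between two outputs,
and after the last one is polynomial in the input size.

We bisect boxes, as in \cite{dhk09,bp07}, always cutting the first
coordinate that is not yet fixed. The global variables are therefore
fixed first, with the help of the encoding of $S_E$. The local ones
are then fixed with the help of Lemma \ref{lemma:pieces}. Algorithm
\ref{alg:list} gives the pseudocode. It is first called on
$\B\times[l,u]$.

\begin{algorithm}[ht]
\caption{\textsc{List}$(\B'\times[l',u'])$}\label{alg:list}
\textbf{Step 1: (Test)}

\eIf{$[l',u']=[l,u]$}
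{return if $S_E\cap\B'$ is empty\;}
{here $\B'=\{x\}$; return if no point of $F(x)\cap[l',u']$ maximizes
$e_0$ over $F(x)$\;}

\textbf{Step 2: (Output or bisection)}

\eIf{the box is a single point}
{output it\;}
{halve the integer range of the first coordinate that is not fixed\;
call \textsc{List} on the lower half and then on the upper half\;}
\end{algorithm}

\begin{theo}\label{theo:delay}
Fix $p$, $d$ and $\Delta$. For a problem of type $(p,d,\Delta)$,
Algorithm \ref{alg:list} lists $X_E$ in lexicographic order, with
polynomial delay and in polynomial space.
\end{theo}

\begin{proof}
A box passes Step 1 if and only if it meets $X_E$. In the first case
this is the definition of $S_E$. In the second case the box
$\{x\}\times[l,u]$ has passed the test earlier, so $x\in S_E$, and the
claim follows from Lemma \ref{lemma:reduce}.

Encode $S_E$ once, by Theorem \ref{theo:main}. The first test then
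takes polynomial time by Theorems \ref{theo:proj} and \ref{theo:ops}.
For the second test, apply Lemma \ref{lemma:pieces} with $\{x\}$ in
place of $\B$, once with the bounds $[l,u]$ and once with $[l',u']$,
and compare the optimal values.

The depth of the recursion is at most the sum of the binary lengths of
the $n$ ranges, which is polynomial. Every box that passes the test
leads to an output. So the number of tests before the first output,
between two outputs, or after the last one is at most a constant times
the depth. Only the encoding and the current branch are stored.
\end{proof}

The reformulation in the proof of Corollary \ref{cor:nfold} shows that
the nondominated solutions of those problems can also be listed with
polynomial delay.

\begin{remark}[Optimizing a further criterion]
An integer linear form $\gamma x+\eta w$ can be maximized over the
entire set $X_E$ in polynomial time. In the proof of Theorem
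\ref{theo:main}, apply Lemma \ref{lemma:pieces} to $\Theta e_0+\eta$,
where $\Theta=1+\|\eta\|_1\|u-l\|_\infty$. Then $\omega(\xi)$ maximizes
$e_0$ over $F(x)$, and it maximizes $\eta$ among the points that do
so. The proof is unchanged, and now $X^*$ contains an optimum. On each
piece the criterion is affine in $\xi$. We find its maximum over
$Z_\Pi$, and a point attaining it, by binary search with Theorems
\ref{theo:proj} and \ref{theo:ops}.
\end{remark}

\section{An example and the role of the hypotheses}
\label{sec:limits}

We begin with a family that can be solved by hand. Let
$0=u_0<u_1<\cdots<u_q$ be integers. A capacity $x\in[0,2u_q]$ is bought
in advance. In scenario $s$ it is used to serve at most $u_s$ orders,
each of which needs two units:
\[
\max\,(-x,w_1,\ldots,w_q)\quad\text{s.t.}\quad 2w_s+w'_s=x,\quad
0\le w_s\le u_s,\quad 0\le w'_s\le2u_q\quad(1\le s\le q).
\]
There are $2q+1$ integer variables and $q+1$ objectives, and the type
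is $(1,1,2)$ for every $q$. The best value of $w_s$ is
$\min\{\lfloor x/2\rfloor,u_s\}$, which is concave on each parity class
but not on $\Z$. The set $S_E$ consists of the even values of $x$, so
there are $u_q+1$ efficient vectors. With
$\zeta_j=z_0^{-2}z_j\cdots z_q$ we have
\[
f(Y_E;z)=1+\sum_{j=1}^q z_1^{u_1}\cdots z_{j-1}^{u_{j-1}}\,
\frac{\zeta_j^{\,u_{j-1}+1}-\zeta_j^{\,u_j+1}}{1-\zeta_j}.
\]

Standard reductions show that no hypothesis of Theorem
\ref{theo:main} can be omitted, and that $X^*$ cannot be replaced by
$X_E$ in general.

\begin{prop}\label{prop:limits}
Unless $\mathrm P=\mathrm{NP}$, the set $Y_E$ cannot be encoded in
polynomial time in any of the following cases:
\begin{enumerate}
\item[(a)] \textup{(H2)} is dropped, even if $k=2$ and $p=d=\Delta=1$;
\item[(b)] $\Delta$ is not fixed, even if it is given in unary and
$p=d=1$;
\item[(c)] one of $p$ and $d$ is not fixed, even if $\Delta=1$.
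\end{enumerate}
Moreover, computing $|X_E|$ is \textup{\#P}-hard for problems of type
$(1,1,1)$.
\end{prop}

\begin{proof}
By Theorem \ref{theo:ops}, an encoding allows us to test emptiness and
membership in polynomial time.

(a) Maximize $(aw,-aw)$ over $w\in\{0,1\}^N$. Then $(t,-t)\in Y_E$ if
and only if $t$ is a subset sum of the entries of $a$.

(b) We use the encoding of 3-SAT by residues from \cite{sm73}. The
$j$-th Boolean variable is the residue of $x$ modulo the $j$-th prime,
and all residues other than $0$ and $1$ are forbidden. Each clause
forbids one residue modulo a product of three primes. Let
$0\le x\le U$, where $U$ is the product of all the primes used. A
condition $x\not\equiv a\pmod q$, with $0\le a<q$, is the row
$x-qw-w'=a$ in two new local variables $-1\le w\le U$ and
$1\le w'\le q-1$. The moduli are polynomially bounded, and no two rows
share a local variable. With the zero objective, $Y_E$ is nonempty if
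and only if the formula is satisfiable.

(c) Write an exact cover instance as a $0/1$ system with the zero
objective, and declare all its variables global, or all of them local.

For the last claim, take the zero objective and the single equation
$w_1+\cdots+w_N=b$ with $0\le w\le u$. Then $|X_E|$ is the number of
$2\times N$ contingency tables with column sums $u$ and first row sum
$b$. Computing this number is \#P-hard \cite{dkm97}.
\end{proof}

Our results are complexity statements. The modulus $M$ and the degree
of the running time grow very quickly with the parameters. We have not
tried to reduce them, and the algorithms have not been implemented.

\end{document}
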